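\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\greg}{\gamma_{\mathrm{reg}}}
\newcommand{\gnp}{\gamma_{\mathrm{np}}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}

\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
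\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Model Selection in Nonparametric Contextual Pricing:\\ Exact Exponents for Arbitrary Algorithms\\ under Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pricing algorithm is only as reliable as its demand model, and even a doubly nonparametric random utility model can be wrong. This paper asks how much regret a seller must add in order to match the best of a fixed number of \emph{arbitrary} pricing algorithms. We assume i.i.d.\ contexts with a density bounded above and below on $[0,1]^d$, and an interior $s$-H\"older optimal price. Revenue curves fall quadratically away from their maximum and are $m$-H\"older near it, with $m\ge2$. The parameters of the class are known, and the lower bounds need its constant to be large enough.

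We determine the exact exponent of the added regret. If $m>2$, or if $m=2$ and marginal revenue crosses zero at a linear rate, the exponent is $\max\{\frac12,\frac{2+\nu}{6+\nu}\}$ with $\nu=\frac ds+\frac2{m-1}$. This is strictly below the exponent $\frac{d+2s}{d+4s}$ of learning without any model. If $m=2$ and the crossing condition is dropped, the exponent jumps to $\frac{d+2s}{d+4s}$. The lower bounds hold even for a seller who knows that demand lies in one of two given finite models. They rest on a polynomial method for adaptive experiments, which converts a hard testing problem into a small model that is almost as costly to detect as to learn.
\end{abstract}

\section{Introduction}\label{sec:intro}

Every regret guarantee in contextual pricing depends on an assumption about demand. The assumption may be a linear utility, a known noise law, or separability of price and context. A correct assumption lets the seller pool information across customers. A wrong one can make her post wrong prices forever, and her sales data need not reveal the error.

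\citet{chen2024} reduced this risk with the \emph{doubly nonparametric random utility model}, in which neither the mean utility nor the noise law has a parametric form. Their model still requires the valuation distributions of all customers to be translates of one another. It excludes, for example, a market in which some groups are more dispersed than others. Direct models of revenue \citep{chen2021,bu2022} make other assumptions and lead to other algorithms.

A seller therefore holds several algorithms and does not know which one suits her market. She cannot run them all to the end, because each explores at her expense. We determine the exponent of the unavoidable cost of this uncertainty when revenue has quadratic growth. The algorithms, and the models behind them, are unrestricted.

\subsection{The Model and the Selection Exponent}\label{sec:model}

In period $t\in[T]$ the seller observes a context $\bx_t\in\cX=[0,1]^d$, drawn independently from a density $f$. She posts $p_t\in[0,1]$ and observes a sale indicator $y_t$ with conditional mean $D(\bx_t,p_t)$. The demand $D$ is measurable and nonincreasing in the price. An \emph{instance} is a pair $I=(f,D)$. The random utility model is the special case $D(\bx,p)=1-F(p-\mu(\bx))$.

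Let $r(\bx,p)=pD(\bx,p)$ be the revenue and $p^*(\bx)$ its maximizer. Put $\ell(\bx,p)=r(\bx,p^*(\bx))-r(\bx,p)$. The regret of a policy $\cA$ is
\[
\Reg(\cA;I)=\EE\sum_{t=1}^T\ell(\bx_t,p_t).
\]

We study two classes, defined precisely in Section~\ref{sec:theory}. In the \emph{quadratic growth class} $\cQ(s,m,L)$, the density is bounded above and below, $p^*$ is interior and $s$-H\"older, revenue is $m$-H\"older in the price near $p^*$, and $\ell(\bx,p)\asymp(p-p^*(\bx))^2$. In the \emph{regular class} $\cR(s,m,L)$, marginal revenue also crosses zero at a linear rate. Here $s>0$, $m\ge2$, and $L$ bounds all constants. Demand itself need not be continuous in the context.

\begin{definition}\label{def:exp}
A number $\gamma\ge0$ is attainable on a class $\mathcal G$ if there is a sequence $C_T=T^{o(1)}$ with the following property. For every $T$ and any two policies $\cA_1,\cA_2$, some policy $\cA$ satisfies
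\[
\Reg(\cA;I)\le C_T\Big\{\min_{k=1,2}\Reg(\cA_k;I)+T^\gamma\Big\}\qquad\text{for all }I\in\mathcal G .
\]
The selection exponent $\gamma(\mathcal G)$ is the infimum of the attainable numbers.
\end{definition}

\subsection{Main Contributions}\label{sec:contrib}

Define
\begin{equation}\label{eq:exponents}
\nu=\frac ds+\frac2{m-1},\qquad
\greg=\max\Big\{\frac12,\frac{2+\nu}{6+\nu}\Big\},\qquad
\gnp=\frac{d+2s}{d+4s}.
\end{equation}
The number $\gnp$ is the minimax regret exponent of both classes, and $\greg<\gnp$ always. Our main result, Theorem~\ref{thm:main}, states that for $L$ large enough
\[
\gamma\big(\cR(s,m,L)\big)=\greg,\qquad
\gamma\big(\cQ(s,m,L)\big)=\begin{cases}\greg,&m>2,\\ \gnp,&m=2.\end{cases}
\]
It has three parts.

\emph{Selection with a constant factor.} On the regular class, one policy matches the best of $K$ black boxes up to a factor $O(K)$ and an additive term $\tilde O(KT^{\greg})$. It needs no regret bounds for them, and their models need not be nested. General-purpose methods instead square the regret of the best algorithm, measured in units of $\sqrt T$ (Table~\ref{tab}).

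\emph{A matching impossibility result.} The additive exponent cannot be lowered, even by a policy that is tailored to two known finite models and has unlimited computation. Thus smooth, strongly concave revenue does not make model selection free. When $\greg>1/2$, the cost is polynomially larger than $\sqrt T$.

\emph{The role of regularity.} Quadratic growth and regularity give the same minimax regret exponent, but at $m=2$ they give different selection exponents. For a Lipschitz optimal price these are $\frac{d+2}{d+4}$ and $\frac{d+4}{d+8}$. Under quadratic growth alone, the best exponent in Definition~\ref{def:exp} is attained by discarding both algorithms and learning from scratch.

Both lower bounds follow from Theorem~\ref{thm:poly}, which is not specific to pricing. If an adaptive binary experiment gathers at most $W$ units of information, its outcome probabilities are close to polynomials of degree $O(W+1)$ in the parameters. Any prior on $M$ parameters can then be replaced by one with $(M+1)^{O(W+1)}$ atoms, and no such experiment can tell the difference.

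\begin{table}[htbp]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{l|l|l|l}
\hline
Paper & Candidates & Regret, up to logarithms & Key assumptions\\ \hline
\cite{chen2021} & one model & $T^{\frac{d+2}{d+4}}$ & Lipschitz, locally concave revenue\\
\cite{chen2024}, DNN & one model & $T^{\frac{2m+1}{4m-1}\vee\frac{d+4}{d+8}}$ & random utility, $2$-smooth $\mu$\\
\cite{fan2026} & one model & $T^{\frac{2m-1}{4m-3}\vee\frac{d+2\beta}{d+4\beta}}$ & random utility, $\beta$-smooth $\mu$\\
\cite{pacchiano2024} & arbitrary & $R_*^2/\sqrt T$ & best has regret $\le R_*\sqrt{t/T}$ at all $t$; $R_*\ge\sqrt T$\\ \hline
This work & arbitrary & $\min_k\Reg(\cA_k)+T^{\greg}$ & $\cR$, or $\cQ$ with $m>2$; exponent optimal\\
This work & arbitrary & $T^{\gnp}$ & $\cQ$ with $m=2$; exponent optimal\\ \hline
\end{tabular}}
\caption{Reported guarantees for a fixed number of candidates. Optimality is in the sense of Definition~\ref{def:exp}.}
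\label{tab}
\end{table}

\subsection{Literature and Organization}\label{sec:lit}

\noindent\textbf{Contextual pricing under a given model.}
Random utility models have been studied with parametric noise \citep{javanmard2019}, with unknown noise \citep{fan2024,tullii2024,chai2026}, and with both components nonparametric \citep{chen2024,tullii2024,fan2026}. Revenue is modeled directly by \citet{slivkins2011}, \citet{chen2021}, \citet{bu2022} and \citet{akhavan2024}. Our two-sided quadratic growth condition is the one used by \citet{fan2026}. \citet{nambiar2019} allow misspecification and compete with the best approximating linear model. We always measure regret against the true optimal price.

\medskip
\noindent\textbf{Model selection in bandits.}
Corralling \citep{agarwal2017,pacchiano2020} and regret balancing \citep{abbasi2020,pacchiano2024} combine arbitrary algorithms, at a polynomial loss that is unavoidable in general \citep{marinov2021}. There are related obstacles to adapting to smoothness \citep{locatelli2018,gur2022}. These lower bounds do not cover smooth, curved revenue. Our allocation rule is a form of regret balancing. The idea of estimating suboptimality faster than one can learn comes from \citet{foster2019}, who use it for nested linear models.

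\medskip
\noindent\textbf{Nonparametric testing and the polynomial method.}
Our estimator combines the gradient kernel of \citet{polyak1990}, the projection U-statistic of \citet{laurent1996}, and Levin's multi-scale sampling strategy \citep[see][]{goldreich2017}. The hard priors follow \citet{ingster2003} and the moment matching of \citet{lepski1999}. The $\sqrt T$ barrier is a two-point argument as in \citet{broder2012}. Theorem~\ref{thm:poly} is related to the polynomial method for query algorithms \citep{beals2001}, to low-degree likelihood ratios \citep{kunisky2019}, and to Fourier bounds for noisy decision trees \citep{girish2021}. Reducing a prior to few atoms with the same moments is classical \citep[e.g.,][]{koller1994}.

\medskip
\noindent\textit{Organization.}
Section~\ref{sec:alg} describes the selection policy. Section~\ref{sec:theory} gives the assumptions and the upper and lower bounds. All proofs are in the appendices.

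\section{Metered Learning and Decision}\label{sec:alg}

Algorithm~\ref{alg} attaches a \emph{meter} to each candidate $\cA_1,\dots,\cA_K$. The meter tracks the candidate's own regret up to a constant factor and an additive tolerance. Customers are assigned to candidates by comparing the readings. The first candidate is a default and receives a sharper guarantee.

A \emph{price rule} is a measurable map $\pi:\cX\to[0,1]$. Its value is $V(\pi)=\EE\,r(\bx,\pi(\bx))$ and its loss is $\cL(\pi)=V(p^*)-V(\pi)$. Given its random seed and its own past, a candidate specifies a rule $\pi_i$ at its $i$th call. We assume that these rules can be evaluated at any context.

The inputs are $\eps\in(0,1]$ and a tolerance $R\in[T^{\greg},T]$. Write $\Lambda=\log T$, $\alpha=\eps/(24L^4)$ and $n_j=\lceil\alpha2^j\rceil$. Let $j_0$ be the least integer with $\alpha2^{j_0}\ge R$. Constants $c,C,c_1,C_1,\dots$ depend only on $(d,s,m,L,\eps)$ unless stated otherwise. The numbered ones are fixed in the proofs.

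\begin{algorithm}[htbp]
\caption{Metered Selection for Contextual Pricing}\label{alg}
\KwIn{Policies $\cA_1,\dots,\cA_K$ with $K\ge2$; $T$, $R$, $\eps$; class parameters $(s,m,L)$.}
Compute the pilot $\tilde p$ of Section~\ref{sec:pilot}. Set $\hat\rho_k=0$ for all $k$.\;
\While{customers remain}{
Put $\bar\rho_l=C_5(\hat\rho_l+R\Lambda^3)$ for all $l$. Let $k$ minimize $\bar\rho_l$ over $2\le l\le K$.\;
\lIf{$2K\bar\rho_k>\eps\hat\rho_1$}{set $k=1$}
Let $\cA_k$ price the next customer and observe the outcome.\;
\If{this was call number $2^j$ of $\cA_k$, with $j\ge j_0$}{
Form its averaged rule $\bar\pi_j$ by \eqref{eq:avg}.\;
Audit $\bar\pi_j$ on $n_j$ customers (Section~\ref{sec:audit}) to obtain $\hat\cL_j$.\;
Post $\bar\pi_j$ to $n_j$ further customers. Let $\hat V_j$ be their mean revenue.\;
}
Update $\hat\rho_k$ by \eqref{eq:meter}.\;
}
\end{algorithm}

\subsection{Pilot Estimation}\label{sec:pilot}

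Lemma~\ref{lem:zoom} gives a procedure that learns $p^*$ to accuracy $Ch^s$ on a cube of side $h$. We run it on a grid of constant mesh until every cube is finished. This takes $O(\Lambda)$ customers in expectation. With probability at least $1-T^{-3}$ it yields a function $\tilde p$ with $\|\tilde p-p^*\|_\infty\le1/(4L)$, in which case we call the pilot \emph{accurate}. A rule is \emph{localized} if it lies within $1/(4L)$ of $\tilde p$ everywhere.

\subsection{Loss Estimation}\label{sec:audit}

The audit estimates $\cL(\pi)$ for a localized rule $\pi$ from $n$ customers, where $R\le n\le T$. Under regularity, $\cL(\pi)$ is comparable to the mean square of the marginal revenue $g(\bx)=\partial_pr(\bx,\pi(\bx))$. A mean square can be estimated from products over neighboring customers, without estimating $g$ itself.

\paragraph{Price perturbations.}
Put $\Delta=\sqrt{R/n}$ and $\eta=\Delta^{1/(m-1)}/(2L)$. Let $U_t$ be independent and uniform on $[-1,1]$. Fix a polynomial $\kappa$ with $\EE[\kappa(U_t)U_t^j]=\mathbf 1\{j=1\}$ for $0\le j\le\lceil m\rceil-1$. A \emph{perturbed} customer is offered $p_t=\pi(\bx_t)+\eta U_t$, and we record $Z_t=p_ty_t\kappa(U_t)/\eta$. All other customers are offered $\pi(\bx_t)$ and have $Z_t=0$.

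\paragraph{Cells and districts.}
Let $J$ be the least power of two with $J\ge\Delta^{-1/s}$. Divide $\cX$ into $M=J^d$ equal cubes, called cells. Let $N\ge1$ be the least power of two with
\[
N\ge\min\big\{M,\ M^2/(n\eta^2\Delta^2)^2\big\}.
\]
Group the cells into $G=M/N$ \emph{districts} of $N$ cells each. On each cell, take the span of $\pi$ and the polynomials of degree less than $s$. Choose a basis of it that is orthonormal for Lebesgue measure, extended by zero outside the cell. For a district $B$, let $\Phi_B$ be the vector of the basis functions of its cells. Including $\pi$ in the span allows us to audit rules that are not smooth.

\paragraph{The statistic.}
The \emph{levels} are $a=a_0,2a_0,4a_0,\dots$ with $a_0=C_1\Lambda^2\Delta^2$. They stop at the first level above the constant $\bar Q$ of Appendix~\ref{app:audit}. Each level receives $\lceil C_2\Lambda\rceil$ blocks of customers. All blocks have the same length $n'$, as large as possible.

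At level $a$, draw $k_a=\lceil a/\Delta^2\rceil$ districts uniformly with replacement. In the blocks of this level, perturb each customer from a drawn district independently with probability
\[
\lambda_a=M/(c_1a\eta^2n'\sqrt N).
\]
For each block and each drawn district, compute the sum over pairs in that block
\begin{equation}\label{eq:ustat}
\hat Q_B=\frac{G}{\lambda_a^2n'(n'-1)}\sum_{t\ne t'}Z_tZ_{t'}\,\Phi_B(\bx_t)^\top\Phi_B(\bx_{t'}).
\end{equation}
Flag $B$ if $\hat Q_B>a$ in a majority of the blocks. Let $\hat\omega_a$ be the fraction of the $k_a$ draws that are flagged. The audit returns
\[
\hat\cL=\big(\hat Q/C_3-\Lambda^2\Delta^2\big)_+,\qquad\text{where }\hat Q=\sum_aa\,\hat\omega_a .
\]

\subsection{The Regret Meter}

Fix one candidate and index its customers by its own calls. Its averaged rule is
\begin{equation}\label{eq:avg}
\bar\pi_j=2^{1-j}\sum_{2^{j-1}<i\le2^j}\pi_i,\quad\text{clipped pointwise to }\Big[\tilde p-\frac1{4L},\ \tilde p+\frac1{4L}\Big].
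\end{equation}
For a call $i$ with $2^j<i\le2^{j+1}$, write $j(i)=j$. A \emph{step} is one call together with any audit and valuation that follow it. After $n$ steps the reading is
\begin{equation}\label{eq:meter}
\hat\rho(n)=\max\Big\{0,\ X(n)-C_4\sqrt{T\Lambda},\ \frac{H(n)}{2L^2}\Big\},
\end{equation}
where
\[
X(n)=\sum_{2^{j_0}<i\le n}\big(\hat V_{j(i)}-p_iy_i\big),\qquad
H(n)=\sum_{j\ge j_0:\,2^j\le n}2^j\hat\cL_j .
\]
The sum $H$ detects a candidate whose recent prices are wrong on average. The sum $X$ detects one that deteriorates between audits.

\section{Theoretical Guarantees}\label{sec:theory}

Let $\cH(\beta,L)$ denote the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $s>0$, $m\ge2$ and $L\ge2$. Each assumption below is imposed for all $\bx\in\cX$.

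\begin{assumption}[Contexts]\label{as:f}
$1/L\le f(\bx)\le L$.
\end{assumption}

\begin{assumption}[Quadratic growth]\label{as:growth}
$p^*(\bx)\in[1/L,1-1/L]$, and for all $p\in[0,1]$,
\[
L^{-1}(p-p^*(\bx))^2\le\ell(\bx,p)\le L(p-p^*(\bx))^2 .
\]
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
$p^*\in\cH(s,L)$, and $r(\bx,\cdot)\in\cH(m,L)$ on the window $|p-p^*(\bx)|\le1/L$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
On the same window, $(p^*(\bx)-p)\,\partial_pr(\bx,p)\ge L^{-1}(p-p^*(\bx))^2$.
\end{assumption}

The class $\cQ(s,m,L)$ is defined by Assumptions \ref{as:f}--\ref{as:smooth}, and $\cR(s,m,L)$ by Assumptions \ref{as:f}--\ref{as:reg}. In a random utility model,
\[
\partial_pr(\bx,p)=-F'(z)\{\phi(z)+\mu(\bx)\},\qquad z=p-\mu(\bx),\quad \phi(z)=z-\frac{1-F(z)}{F'(z)} .
\]
Assumption~\ref{as:reg} therefore holds when $\phi'$ and $F'$ are bounded below near the optimum. Conditions of this type are imposed by \citet{chen2024}.

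The cost of the price perturbations is governed by
\begin{equation}\label{eq:Psi}
\Psi(R)=\frac TR+\frac1T\Big(\frac TR\Big)^{2+\nu/2}.
\end{equation}
Note that $\Psi(R)\le2R$ for $R\ge T^{\greg}$, while $\Psi(R)\ge R$ for $R\le T^{\greg}$. Throughout, $T$ exceeds a constant depending on the same quantities as $C$. The \emph{cost} of a period is the conditional expectation of $\ell(\bx_t,p_t)$ given everything that precedes the arrival of $\bx_t$. Regret is the expected total cost.

\subsection{Statistical Accuracy of Learning}

The next two results are conditional on an accurate pilot.

\begin{theorem}\label{thm:audit}
Let $I\in\cR(s,m,L)$, let $T^{\greg}\le R\le n\le T$, and let $\pi$ be localized. The audit costs at most $2L^2n\cL(\pi)+C\Lambda^2\Psi(R)$. With probability at least $1-T^{-3}$,
\[
\hat\cL\le\cL(\pi)\le C\big(\hat\cL+\Lambda^2R/n\big).
\]
\end{theorem}

For a candidate, let $\rho(n)=\sum_{i\le n}\cL(\pi_i)$, and let $\cost(n)$ be the total cost of its first $n$ steps.

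\begin{theorem}\label{thm:meter}
Let $I\in\cR(s,m,L)$ and $T^{\greg}\le R\le T$. For any candidate, with probability at least $1-T^{-2}$, for all $n\le T$,
\[
\hat\rho(n)\le\rho(n)\le C\big(\hat\rho(n)+R\Lambda^3\big),\qquad
\cost(n)\le(1+\eps/2)\rho(n)+C\Lambda^3\Psi(R).
\]
\end{theorem}

\subsection{Regret Analysis of Decision Making}

We first record the cost of learning with no model, as a benchmark. For $s=1$ the exponent is that of \citet{chen2021}.

\begin{proposition}\label{prop:np}
There is a policy $\cA_{\mathrm{np}}$ with regret at most $C\Lambda T^{\gnp}$ on $\cQ(s,m,L)$. If $L\ge L_0(d,s,m)$, every policy has regret at least $cT^{\gnp}$ on some instance of $\cR(s,m,L)$.
\end{proposition}

\begin{theorem}\label{thm:oracle}
Let $2\le K\le T$ and $T^{\greg}\le R\le T$. For any policies $\cA_1,\dots,\cA_K$ and every $I\in\cR(s,m,L)$, the policy $\cA$ of Algorithm~\ref{alg} satisfies both
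\begin{align}
\Reg(\cA;I)&\le CK\Big\{\min_k\Reg(\cA_k;I)+R\Lambda^3\Big\},\label{eq:best}\\
\Reg(\cA;I)&\le(1+\eps)\Reg(\cA_1;I)+C\Lambda^3\Psi(R).\label{eq:default}
\end{align}
\end{theorem}

\begin{remark}
The bounds involve the actual regrets of the candidates on $I$. They apply whether a candidate's model is correct, nearly correct or false. If $s\ge1$, then $\greg\le\frac{d+4}{d+8}$. On regular instances, the DNN policy of \citet{chen2024} can therefore join any fixed pool of algorithms without changing the exponent of its reported bound.
\end{remark}

\begin{remark}
Take $K=2$, $\cA_2=\cA_{\mathrm{np}}$ and $R=T^{\gnp}$. Then $\Psi(R)\le2T^{2s/(d+4s)}$. Any algorithm can thus be made minimax on $\cR(s,m,L)$, up to logarithms, at the cost of a factor $1+\eps$ and an additive term $o(\sqrt T)$.
\end{remark}

\subsection{Lower Bounds and the Exact Exponents}

Showing that regret is hard to estimate does not show that selection is hard. A seller might compare two candidates without ever estimating the regret of either. We need an alternative model that is cheap to learn, and yet cannot be detected on a somewhat smaller budget, even by a seller who knows the model. The next theorem supplies it.

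Partition $\cX$ into $M$ cells, and let $i(\bx)$ be the cell of $\bx$. Fix the context law and consider purchase probabilities
\begin{equation}\label{eq:affine}
D_\theta(\bx,p)=D_0(\bx,p)+\theta_{i(\bx)}\,b(\bx,p)\in[0,1],\qquad\theta\in[-1,1]^M .
\end{equation}
Put $w=b^2/\{D_0(1-D_0)\}$, with $w=0$ where $b=0$. A policy has \emph{information budget} $W$ if $\sum_tw(\bx_t,p_t)\le W$ surely. Let $\PP_\theta$ be the joint law of its seed and its observations, and let $\PP_\Gamma$ be the mixture of these laws over a prior $\Gamma$.

\begin{theorem}\label{thm:poly}
\textup{(a)} Fix a policy with information budget $W$, an event $E$, an integer $k\ge0$ and a number $z>1$. There is a polynomial $q$ of total degree at most $k$ with
\[
\sup_{\theta\in[-1,1]^M}|\PP_\theta(E)-q(\theta)|\le e^{z^2W/2}\,\frac{z^{-k}}{z-1}.
\]
\textup{(b)} For every finitely supported prior $\Gamma$ there is a prior $\Gamma'$, supported on at most $(M+1)^{3W+8}$ of its atoms, such that $\|\PP_\Gamma-\PP_{\Gamma'}\|_{\mathrm{TV}}\le1/64$ simultaneously for all policies with information budget $W$.
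\end{theorem}

\begin{theorem}\label{thm:lowreg}
Let $L\ge L_0(d,s,m)$, $1\le R\le T$ and $0<P\le c\min\{R,\Psi(R)\}$. There are finite models $\cM_1,\cM_2\subset\cR(s,m,L)$ and a policy $\cA_2$ such that:
\begin{enumerate}
\item[\textup{(i)}] the constant price $1/2$ has zero regret on $\cM_1$;
\item[\textup{(ii)}] $\cA_2$ has regret at most $C\sqrt{PR\Lambda}$ on $\cM_2$;
\item[\textup{(iii)}] every policy with regret at most $P$ throughout $\cM_1$ has regret at least $cR$ on some instance of $\cM_2$.
\end{enumerate}
Moreover, $\cM_1$ is a single random utility instance, and $\log|\cM_2|\le C\Lambda PR/T$.
\end{theorem}

\begin{theorem}\label{thm:lowqg}
Let $L\ge L_0(d,s,2)$ and fix $0<\gamma<\gnp$. Let $R=T^\gamma$ and $0<P\le cR$. Then \textup{(i)--(iii)} hold for some finite models $\cM_1,\cM_2\subset\cQ(s,2,L)$ and some policy $\cA_2$. Here the constants and the threshold for $T$ may depend on $\gamma$.
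\end{theorem}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $s>0$, $m\ge2$ and $L\ge L_0(d,s,m)$. Then $\gamma(\cR(s,m,L))=\greg$. Also, $\gamma(\cQ(s,m,L))$ equals $\greg$ if $m>2$, and equals $\gnp$ if $m=2$.
\end{theorem}

\begin{remark}
The trade-off between \eqref{eq:best} and \eqref{eq:default} is also sharp up to logarithms. Let $R=T^\gamma$ with $\greg<\gamma\le1$, and take $P=c\Psi(R)$ in Theorem~\ref{thm:lowreg}. Then $\sqrt{PR\Lambda}$ is polynomially smaller than $R$. An additive term $c\Psi(R)$ for the default therefore forces an additive term of order $R$ for the second candidate.
\end{remark}

\begin{remark}
Under regularity, a wrong price shows up in the mean square of the marginal revenue, so pairs of customers can reveal it. Under quadratic growth alone, with $m=2$, a wrong price can be a local maximum with a better price nearby. The two situations can then agree in any fixed number of moments. This explains the jump in Theorem~\ref{thm:main}.
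\end{remark}

\section{Conclusion}

We have found the exact exponent of the cost of choosing among arbitrary pricing algorithms, for smooth revenue with quadratic growth. Under regularity, choosing is polynomially cheaper than learning from scratch. At $m=2$ without regularity, the two have the same exponent.

Our policy uses the horizon and the class parameters. We do not claim that its dependence on $K$ or its logarithmic factors are optimal, and we have not studied its running time. Adversarial contexts and inventory constraints remain open.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2020)]{abbasi2020} Abbasi-Yadkori, Y., A. Pacchiano, and M. Phan (2020). Regret balancing for bandit and RL model selection. arXiv:2006.05491.
\bibitem[Agarwal et~al.(2017)]{agarwal2017} Agarwal, A., H. Luo, B. Neyshabur, and R. Schapire (2017). Corralling a band of bandit algorithms. \emph{COLT}.
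\bibitem[Akhavan et~al.(2024)]{akhavan2024} Akhavan, A., K. Lounici, M. Pontil, and A. Tsybakov (2024). A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714.
\bibitem[Beals et~al.(2001)]{beals2001} Beals, R., H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf (2001). Quantum lower bounds by polynomials. \emph{Journal of the ACM 48}.
\bibitem[Broder and Rusmevichientong(2012)]{broder2012} Broder, J. and P. Rusmevichientong (2012). Dynamic pricing under a general parametric choice model. \emph{Operations Research 60}.
\bibitem[Bu et~al.(2022)]{bu2022} Bu, J., D. Simchi-Levi, and C. Wang (2022). Context-based dynamic pricing with separable demand models. SSRN preprint.
\bibitem[Chai et~al.(2026)]{chai2026} Chai, J., Y. Duan, J. Fan, and K. Wang (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
\bibitem[Chen et~al.(2024)]{chen2024} Chen, E., X. Chen, L. Gao, and J. Li (2024). Dynamic contextual pricing with doubly non-parametric random utility models. arXiv:2405.06866.
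\bibitem[Chen and Gallego(2021)]{chen2021} Chen, N. and G. Gallego (2021). Nonparametric pricing analytics with customer covariates. \emph{Operations Research 69}.
\bibitem[Fan et~al.(2024)]{fan2024} Fan, J., Y. Guo, and M. Yu (2024). Policy optimization using semiparametric models for dynamic pricing. \emph{Journal of the American Statistical Association 119}.
\bibitem[Fan et~al.(2026)]{fan2026} Fan, Y., Y. Han, J. Lv, X. Xu, and Z. Zhou (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
\bibitem[Foster et~al.(2019)]{foster2019} Foster, D., A. Krishnamurthy, and H. Luo (2019). Model selection for contextual bandits. \emph{NeurIPS}.
\bibitem[Girish et~al.(2021)]{girish2021} Girish, U., A. Tal, and K. Wu (2021). Fourier growth of parity decision trees. \emph{Computational Complexity Conference}.
\bibitem[Goldreich(2017)]{goldreich2017} Goldreich, O. (2017). \emph{Introduction to Property Testing}. Cambridge University Press.
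\bibitem[Gur et~al.(2022)]{gur2022} Gur, Y., A. Momeni, and S. Wager (2022). Smoothness-adaptive contextual bandits. \emph{Operations Research 70}.
\bibitem[Impagliazzo et~al.(2014)]{imr2014} Impagliazzo, R., C. Moore, and A. Russell (2014). An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics 28}.
\bibitem[Ingster and Suslina(2003)]{ingster2003} Ingster, Y. and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem[Javanmard and Nazerzadeh(2019)]{javanmard2019} Javanmard, A. and H. Nazerzadeh (2019). Dynamic pricing in high-dimensions. \emph{Journal of Machine Learning Research 20}.
\bibitem[Kleinberg et~al.(2008)]{kleinberg2008} Kleinberg, R., A. Slivkins, and E. Upfal (2008). Multi-armed bandits in metric spaces. \emph{STOC}.
\bibitem[Koller and Megiddo(1994)]{koller1994} Koller, D. and N. Megiddo (1994). Constructing small sample spaces satisfying given constraints. \emph{SIAM Journal on Discrete Mathematics 7}.
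\bibitem[Kunisky et~al.(2019)]{kunisky2019} Kunisky, D., A. Wein, and A. Bandeira (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem[Laurent(1996)]{laurent1996} Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Annals of Statistics 24}.
\bibitem[Lepski et~al.(1999)]{lepski1999} Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields 113}.
\bibitem[Locatelli and Carpentier(2018)]{locatelli2018} Locatelli, A. and A. Carpentier (2018). Adaptivity to smoothness in X-armed bandits. \emph{COLT}.
\bibitem[Marinov and Zimmert(2021)]{marinov2021} Marinov, T. and J. Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}.
\bibitem[Nambiar et~al.(2019)]{nambiar2019} Nambiar, M., D. Simchi-Levi, and H. Wang (2019). Dynamic learning and pricing with model misspecification. \emph{Management Science 65}.
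\bibitem[Pacchiano et~al.(2020)]{pacchiano2020} Pacchiano, A., M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore, and C. Szepesv\'ari (2020). Model selection in contextual stochastic bandit problems. \emph{NeurIPS}.
\bibitem[Pacchiano et~al.(2024)]{pacchiano2024} Pacchiano, A., C. Dann, and C. Gentile (2024). Data-driven online model selection with regret guarantees. \emph{AISTATS}.
\bibitem[Polyak and Tsybakov(1990)]{polyak1990} Polyak, B. and A. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission 26}.
\bibitem[Slivkins(2011)]{slivkins2011} Slivkins, A. (2011). Contextual bandits with similarity information. \emph{COLT}.
\bibitem[Tullii et~al.(2024)]{tullii2024} Tullii, M., S. Gaucher, N. Merlis, and V. Perchet (2024). Improved algorithms for contextual dynamic pricing. arXiv:2406.11316.
\end{thebibliography}

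\appendix

\section{Proof of Regret Bounds (Theorems \ref{thm:meter}, \ref{thm:oracle} and \ref{thm:main})}

Each customer is assigned to a candidate before her context is seen. We may therefore give every metered candidate its own i.i.d.\ stream of customers and define its first $T$ steps in advance. Algorithm~\ref{alg} only decides how far each stream is read. A candidate never sees its audit or valuation customers, so
\begin{equation}\label{eq:rho}
\EE\rho_k(T)=\Reg(\cA_k;I).
\end{equation}

\subsection{Proof of Theorem \ref{thm:meter}}

\noindent\textit{Step 1. The averaged rules.}
The clipping interval in \eqref{eq:avg} contains $p^*$, so clipping moves a price toward $p^*$. By Jensen's inequality and Assumption~\ref{as:growth},
\[
2^j\cL(\bar\pi_j)\le2L^2\sum_{2^{j-1}<i\le2^j}\cL(\pi_i).
\]
These ranges of $i$ are disjoint. Hence
\begin{equation}\label{eq:sumavg}
\sum_{j\ge j_0:\,2^j\le n}2^j\cL(\bar\pi_j)\le2L^2\rho(n).
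\end{equation}

\noindent\textit{Step 2. The cost.}
We have $R\le n_j\le\min\{T,2\alpha2^j\}$, and there are $O(\Lambda)$ audits. By Theorem~\ref{thm:audit}, audit $j$ and its valuation together cost at most $3L^2n_j\cL(\bar\pi_j)+C\Lambda^2\Psi(R)$. Summing with \eqref{eq:sumavg} gives
\[
\cost(n)\le(1+12L^4\alpha)\rho(n)+C\Lambda^3\Psi(R),
\]
and $12L^4\alpha=\eps/2$.

\medskip
\noindent\textit{Step 3. The reading.}
By Theorem~\ref{thm:audit} and the Hoeffding and Azuma inequalities, the following hold together with probability at least $1-T^{-2}$:
\begin{itemize}
\item $\hat\cL_j\le\cL(\bar\pi_j)\le C(\hat\cL_j+\Lambda^2R/n_j)$ for all $j$;
\item $|\hat V_j-V(\bar\pi_j)|\le C\sqrt{\Lambda/n_j}$ for all $j$;
\item $\big|\sum_{2^{j_0}<i\le n}\{p_iy_i-V(\pi_i)\}\big|\le C\sqrt{T\Lambda}$ for all $n\le T$.
\end{itemize}
Since $\sum_j2^j\sqrt{\Lambda/n_j}\le C\sqrt{T\Lambda}$, we can choose $C_4$ so that
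\begin{equation}\label{eq:X}
\Big|X(n)-\sum_{2^{j_0}<i\le n}\big\{\cL(\pi_i)-\cL(\bar\pi_{j(i)})\big\}\Big|\le C_4\sqrt{T\Lambda}.
\end{equation}
Thus $X(n)-C_4\sqrt{T\Lambda}\le\rho(n)$. Also $H(n)\le2L^2\rho(n)$ by \eqref{eq:sumavg}. This proves $\hat\rho(n)\le\rho(n)$.

In the other direction, \eqref{eq:X} gives
\[
\rho(n)\le2^{j_0}+X(n)+C_4\sqrt{T\Lambda}+\sum_{j\ge j_0:\,2^j\le n}2^j\cL(\bar\pi_j).
\]
The last sum is at most $C(H(n)+R\Lambda^3)$. Since $2^{j_0}\le2R/\alpha$ and $\sqrt T\le R$, the right side is at most $C(\hat\rho(n)+R\Lambda^3)$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

Work on the event that the pilot is accurate and Theorem~\ref{thm:meter} holds for all $K$ candidates. Its complement contributes $O(1)$ to the regret, and the pilot contributes $O(\Lambda)$.

We have $\rho_k(n+1)\le\rho_k(n)+1$ and $\Psi(R)\le2R$. We can therefore choose $C_5$ so that
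\begin{equation}\label{eq:ahead}
\cost_k(n+1)\le C_5\big(\hat\rho_k(n)+R\Lambda^3\big).
\end{equation}
So the total cost of candidate $k$ is at most the value of $\bar\rho_k$ when it is last selected. Stopping in the middle of a step only lowers the cost.

If $k\ge2$ is selected, then $\bar\rho_k\le\eps\hat\rho_1/(2K)\le\eps\rho_1(T)/(2K)$. Candidates $2,\dots,K$ thus cost at most $\eps\rho_1(T)/2$ in total. Adding the cost of candidate 1 from Theorem~\ref{thm:meter} and using \eqref{eq:rho} proves \eqref{eq:default}.

Now fix $l\ge2$. At all times $\bar\rho_l\le Y:=C_5(\rho_l(T)+R\Lambda^3)$. If $k\ge2$ is selected, then $\bar\rho_k\le\bar\rho_l\le Y$. If candidate 1 is selected, then $\hat\rho_1<2KY/\eps$, so $\bar\rho_1\le CKY$. By \eqref{eq:ahead}, the total cost is at most $CKY$. Taking expectations gives \eqref{eq:best} with $\cA_l$ in place of the minimum. For $l=1$ the same bound follows from \eqref{eq:default}. \qed

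\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textit{Upper bounds.}
Theorem~\ref{thm:oracle} with $R=T^{\greg}$ shows that $\greg$ is attainable on $\cR(s,m,L)$. Proposition~\ref{prop:np} shows that $\gnp$ is attainable on $\cQ(s,2,L)$.

Let $m>2$ and $I\in\cQ(s,m,L)$. Assumption~\ref{as:growth} gives $\partial_p^2r(\bx,p^*(\bx))\le-2/L$. By Assumption~\ref{as:smooth}, $\partial_p^2r$ is H\"older in $p$ with exponent $\min\{m-2,1\}$. Hence $\partial_p^2r\le-1/L$ on a window around $p^*$ whose width depends only on $(m,L)$. So $\cQ(s,m,L)\subset\cR(s,m,L')$ for some $L'=L'(m,L)$, and $\greg$ is attainable on $\cQ(s,m,L)$.

\medskip
\noindent\textit{Lower bounds.}
Suppose that $\gamma'$ is attainable, with factor $C_T$, and is smaller than the claimed exponent. Choose $\gamma$ strictly between the two, and put $R=T^\gamma$ and $P=C_TT^{\gamma'}$.

For large $T$, Theorem~\ref{thm:lowqg} applies in the case of $\cQ(s,2,L)$. Theorem~\ref{thm:lowreg} applies in the other cases, because $\Psi(R)\ge R$ and $\cR\subset\cQ$. Apply Definition~\ref{def:exp} to the constant price $1/2$ and to $\cA_2$. By (i), the resulting policy has regret at most $P$ on $\cM_1$. By (ii) and (iii),
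\[
cR\le C_T\big(C\sqrt{PR\Lambda}+T^{\gamma'}\big)=o(R),
\]
which is a contradiction. \qed

\section{Proofs for the Estimators}

\subsection{Learning on One Cube}

The next lemma is a zooming argument in the style of \citet{kleinberg2008}. As in \citet{fan2026}, the search runs over local polynomial price rules. Prices are clipped to $[0,1]$ before they are posted.

\begin{lemma}\label{lem:zoom}
Let $I\in\cQ(s,m,L)$, and let $S\subset\cX$ be a cube of side $h$ with $h^s\ge1/T$. There is a procedure that uses at most $C\Lambda h^{-4s}$ customers from $S$ and has the following property. With probability at least $1-T^{-4}$, it returns a polynomial $q$ with $\sup_S|q-p^*|\le Ch^s$, and the expected losses of the rules it posts, given $\bx\in S$, sum to at most $C\Lambda h^{-2s}$.
\end{lemma}

\begin{proof}
Consider polynomials of degree less than $s$, with the supremum norm on $S$. Let $q^*$ be the Taylor polynomial of $p^*$ at the center of $S$. Then $\|q^*-p^*\|\le Ch^s$, and $\|q^*\|\le\delta_0$ for a constant $\delta_0\ge1$. Let $\ell_S(q)$ be the expected loss of $q$ given $\bx\in S$. For $\|q-q^*\|\le2\delta_0$,
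\begin{equation}\label{eq:local}
\ell_S(q)\le C(\|q-q^*\|+h^s)^2,\qquad\|q-q^*\|\le C\big(\ell_S(q)^{1/2}+h^s\big).
\end{equation}
The first bound is Assumption~\ref{as:growth}. For the second, the clipped price is at distance at least $\min\{|q-p^*|,1/L\}\ge c|q-p^*|$ from $p^*$. Now use Assumptions \ref{as:f} and \ref{as:growth}, and the equivalence of norms on polynomials over the rescaled cube.

Start from $q_0=0$, put $\delta_i=2^{-i}\delta_0$, and fix a small constant $c_2$. While $c_2\delta_i\ge h^s$, take a $c_2\delta_i$-net of the ball $\|q-q_i\|\le\delta_i$. The net can be chosen of bounded size. Post each of its elements to $\lceil C\Lambda(c_2\delta_i)^{-4}\rceil$ customers, and let $q_{i+1}$ have the largest mean revenue.

By Hoeffding's inequality, all these means are accurate to $(c_2\delta_i)^2$ with probability at least $1-T^{-4}$. If $\|q_i-q^*\|\le\delta_i$, then \eqref{eq:local} gives $\ell_S(q_{i+1})\le C(c_2\delta_i)^2$. Hence $\|q_{i+1}-q^*\|\le Cc_2\delta_i\le\delta_{i+1}$ for small $c_2$. Stage $i$ uses $O(\Lambda\delta_i^{-4})$ customers, each with loss $O(\delta_i^2)$. Sum over the stages and return the last center.
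\end{proof}

The policy $\cA_{\mathrm{np}}$ runs this procedure on every cube of the grid with $h=1/\lceil T^{1/(d+4s)}\rceil$, and then posts the returned polynomial. Its regret is at most $C(\Lambda h^{-d-2s}+Th^{2s})\le C\Lambda T^{\gnp}$. This proves the first part of Proposition~\ref{prop:np}. A small constant $h$ gives the pilot of Section~\ref{sec:pilot}.

\subsection{Proof of Theorem \ref{thm:audit}}\label{app:audit}

Norms and inner products of functions are those of Lebesgue $L^2(\cX)$. Put $e=p^*-\pi$. Since $|e|\le1/(2L)$ and $\eta\le1/(2L)$, all audit prices lie in the window of Assumption~\ref{as:smooth}.

\medskip
\noindent\textit{Step 1. A quadratic functional comparable to the loss.}
We have $|g|\le L|e|$, $ge\ge e^2/L$ and $\cL(\pi)\asymp\|e\|^2$. Let $\bar g(\bx)$ be the mean of $Z_t$ for a perturbed customer with context $\bx$. Taylor's formula and the choice of $\kappa$ give $|\bar g-g|\le C\eta^{m-1}\le C\Delta$. Also $|Z_t|\le C/\eta$. Define
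\[
Q_B=G\,\Big|\int\bar gf\,\Phi_B\Big|^2,\qquad Q=\frac1G\sum_BQ_B .
\]
A district has volume $1/G$, so Bessel's inequality gives $Q_B\le\sup(\bar gf)^2\le\bar Q$ for a constant $\bar Q$.

The number $Q$ is the squared norm of the projection of $\bar gf$ on the span of all the basis functions. Hence $Q\le C(\|e\|^2+\Delta^2)$. This span contains the function $v$ that equals, on each cell, the Taylor polynomial of $p^*$ minus $\pi$. It satisfies $\|e-v\|\le C\Delta$. Therefore
\begin{align*}
L^{-2}\|e\|^2\le\langle gf,e\rangle
&=\langle\bar gf,v\rangle+\langle(g-\bar g)f,v\rangle+\langle gf,e-v\rangle\\
&\le(\sqrt Q+C\Delta)(\|e\|+C\Delta)+C\Delta\|e\| .
\end{align*}
Considering the cases $\|e\|\ge\Delta$ and $\|e\|<\Delta$, we obtain
\begin{equation}\label{eq:QL}
Q\le C(\cL(\pi)+\Delta^2),\qquad\cL(\pi)\le C(Q+\Delta^2).
\end{equation}

\noindent\textit{Step 2. Feasibility.}
There are $O(\Lambda)$ levels, uniformly in $C_1\ge1$. So $n'\ge cn/\Lambda^2\ge2$. Since $m\ge2$ and $R\ge T^{(2+\nu)/(6+\nu)}$,
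\[
\frac{\sqrt M}{\eta^2}\le C\Delta^{-\frac d{2s}-\frac2{m-1}}\le C\Delta^{-1-\nu/2}\le C\Big(\frac TR\Big)^{(2+\nu)/4}\le CR=Cn\Delta^2 .
\]
Whichever term attains the minimum in the definition of $N$, it follows that
\begin{equation}\label{eq:N}
\frac{cM}{n\eta^2\Delta^2}\le\sqrt N\le C\Big(1+\frac M{n\eta^2\Delta^2}\Big).
\end{equation}
The left inequality gives $\lambda_a\le C/(c_1C_1)$. We choose $C_1$ after $c_1$ and $C_2$, so that $\lambda_a\le1$.

\medskip
\noindent\textit{Step 3. One district.}
Condition on the drawn districts, and fix one of them and one block. The vectors $Y_t=\sqrt G\lambda_a^{-1}Z_t\Phi_B(\bx_t)$ are i.i.d.\ and have dimension at most $CN$. Their mean $\bar Y$ satisfies $|\bar Y|^2=Q_B$. By orthonormality, their covariance $\Sigma$ has operator norm at most
\[
\frac{CG}{\lambda_a\eta^2}=\frac{Cc_1an'}{\sqrt N}.
\]
The statistic \eqref{eq:ustat} is the U-statistic with kernel $Y_t^\top Y_{t'}$. Its mean is $Q_B$ and its variance is
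\[
\frac4{n'}\bar Y^\top\Sigma\bar Y+\frac2{n'(n'-1)}\operatorname{tr}\Sigma^2\le C(c_1aQ_B+c_1^2a^2).
\]
Choose $c_1$ small. By Chebyshev's inequality, $\PP(\hat Q_B>a)\ge3/4$ if $Q_B\ge2a$, and $\PP(\hat Q_B>a)\le1/4$ if $Q_B\le a/2$.

The blocks are independent, and the total number of draws is polynomial in $T$. For large $C_2$, the following therefore holds at all levels with probability at least $1-T^{-4}$. Every drawn district with $Q_B\ge2a$ is flagged, and none with $Q_B\le a/2$ is flagged.

\medskip
\noindent\textit{Step 4. Summing the levels.}
Let $\omega(u)$ be the fraction of all districts with $Q_B\ge u$. Apply the multiplicative Chernoff bounds to the $k_a$ draws. Together with Step 3, they show that with probability at least $1-T^{-3}$, for all $a$,
\[
\hat\omega_a\le2\omega(a/2)+C\Lambda/k_a,\qquad\omega(2a)\le2\hat\omega_a+C\Lambda/k_a .
\]
For $0\le u\le\bar Q$, the levels satisfy
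\[
\sum_aa\,\mathbf 1\{u\ge a/2\}\le4u,\qquad u\le2a_0+4\sum_aa\,\mathbf 1\{u\ge2a\}.
\]
Average these over $u=Q_B$ and use $a/k_a\le\Delta^2$. This gives
\[
\hat Q\le8Q+C\Lambda^2\Delta^2,\qquad Q\le8\hat Q+C\Lambda^2\Delta^2 .
\]
By \eqref{eq:QL}, we can choose $C_3$ with $\hat Q\le C_3(\cL(\pi)+\Lambda^2\Delta^2)$, and we also have $\cL(\pi)\le C(\hat Q+\Lambda^2\Delta^2)$. These are the two claimed bounds on $\hat\cL$.

\medskip
\noindent\textit{Step 5. The cost.}
The loss on one customer is at most $2Le(\bx_t)^2$, plus $2L\eta^2$ if she is perturbed. The first terms cost at most $2L^2n\cL(\pi)$ in total. At level $a$, a customer is perturbed with probability at most $Lk_a\lambda_a/G$. By \eqref{eq:N}, the second terms cost, in each block, at most
\[
\frac{Ck_a\lambda_a\eta^2n'}G\le\frac{C\sqrt N}{\Delta^2}\le C\Big(\Delta^{-2}+\frac{\Delta^{-4-\nu}}n\Big)
=C\Big(\frac nR+\frac{n^{1+\nu/2}}{R^{2+\nu/2}}\Big)\le C\Psi(R).
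\]
There are $O(\Lambda^2)$ blocks. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Theorem \ref{thm:poly}}

(a) Evaluate $b$, $D_0$ and $w$ at $(\bx_t,p_t)$, and put
\[
\xi_t=\frac{b\,(y_t-D_0)}{D_0(1-D_0)},
\]
with $\xi_t=0$ if $b=0$. Under $\PP_0$, given the past and $(\bx_t,p_t)$, the variable $\xi_t$ has mean zero and variance $w_t=w(\bx_t,p_t)$. For $\zeta\in\mathbb C$ define
\[
\Xi_t(\zeta)=\prod_{t'\le t}\big(1+\zeta\,\theta_{i(\bx_{t'})}\xi_{t'}\big),\qquad
\mathcal F(\zeta)=\EE_0[\mathbf 1_E\,\Xi_T(\zeta)].
\]
Then $\Xi_T(1)=d\PP_\theta/d\PP_0$, so $\mathcal F(1)=\PP_\theta(E)$. The function $\mathcal F$ is a polynomial in $\zeta$. Its $j$th coefficient $q_j(\theta)$ is a homogeneous polynomial of degree $j$ in $\theta$.

The conditional mean of $|1+\zeta\theta_{i(\bx_t)}\xi_t|^2$ is at most $1+|\zeta|^2w_t$. Thus $|\Xi_t(\zeta)|^2\exp(-|\zeta|^2\sum_{t'\le t}w_{t'})$ is a supermartingale, and $\EE_0|\Xi_T(\zeta)|^2\le e^{|\zeta|^2W}$. It follows that $|\mathcal F(\zeta)|\le e^{|\zeta|^2W/2}$. Cauchy's estimate on the circle $|\zeta|=z$ gives $|q_j(\theta)|\le e^{z^2W/2}z^{-j}$ for all $\theta\in[-1,1]^M$. Take $q=\sum_{j\le k}q_j$ and sum the remaining terms.

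(b) Take $z=2$ and $k=\lceil3W\rceil+7$. Since $e^2<8$, the error in (a) is at most $2^{-7}$. There are $\binom{M+k}k\le(M+1)^k$ monomials of degree at most $k$, including the constant. By Carath\'eodory's theorem, some prior $\Gamma'$ on at most that many atoms of $\Gamma$ gives each monomial the same mean as $\Gamma$ does. This choice does not depend on the policy or on the event. So $|\PP_\Gamma(E)-\PP_{\Gamma'}(E)|\le2\cdot2^{-7}$. \qed

\subsection{Two Families of Instances}

Let $f\equiv1$, $D_0=1-p$ and $u=p-1/2$. This is a random utility instance with uniform noise, and its revenue is $1/4-u^2$. Put $\Delta=c_0\sqrt{R/T}$ for a small constant $c_0$.

Divide $\cX$ into $M=J^d$ equal cubes, where $J$ is either $1$ or $\lceil\Delta^{-1/s}\rceil$. Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ that equals one on $[1/4,3/4]^d$. Let $\tau(\bx)$ be $\Delta$ times the copy of $\varphi$ rescaled to the cell of $\bx$. Then $\tau=\Delta$ on a central part of each cell, of relative volume $2^{-d}$. Since $\Delta J^s\le2^s$, every function $\beta_{i(\bx)}\tau(\bx)$ with $|\beta_i|\le1$ has bounded $s$-H\"older norm. We use \eqref{eq:affine} with two choices of $b$.

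\medskip
\noindent\textit{Family I.}
Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(v)=v$ for $|v|\le1/2$. Put
\[
\eta=\tfrac14(R/T)^{1/(2m-2)},\qquad b(\bx,p)=2\tau(\bx)\,\eta\,\psi(u/\eta)/p .
\]
Here $\Delta=c_0(4\eta)^{m-1}\le4c_0\eta$. The revenue perturbation $pb$ has $m$-H\"older norm and second derivative in $p$ of order $\Delta\eta^{1-m}=O(c_0)$. For small $c_0$, we thus have $-3\le\partial_p^2r\le-1$. The stationary point is $p^*_\theta=1/2+\theta_{i(\bx)}\tau(\bx)$. So Assumptions \ref{as:f}--\ref{as:reg} hold for all $\theta\in[-1,1]^M$ once $L\ge L_0$.

\medskip
\noindent\textit{Family II, for $m=2$.}
Let $\chi$ be smooth, with $0\le\chi\le1$, supported in $[1/2,3/2]$, and equal to one near $1$. Put
\[
\eta=2\Delta,\qquad b(\bx,p)=2\tau(\bx)\,u\,\chi(u/\tau(\bx))/p ,
\]
with $b=0$ where $\tau=0$. Where $\tau>0$, write $v=u/\tau$. In cell $i$ the revenue is
\[
\tfrac14+\tau^2\{-v^2+2\theta_iv\chi(v)\}.
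\]
Its second derivative in $p$ is bounded by an absolute constant. We use two kinds of parameter values.
\begin{itemize}
\item If $0\le\theta_i\le1/8$, then $2\theta_iv\chi(v)\le v^2/2$. So $p^*=1/2$ and $\ell\ge u^2/2$.
\item If $\theta_i=1$, then $1+v^2-2v\chi(v)\ge(v-1)^2/2$ for all $v$, with equality at $v=1$. So $p^*=1/2+\tau$ and $\ell\ge(u-\tau)^2/2$.
\end{itemize}
Thus Assumptions \ref{as:f}--\ref{as:smooth} hold for $\theta\in([0,1/8]\cup\{1\})^M$ once $L\ge L_0$.

\medskip
In both families $b$ vanishes unless $p\in[1/4,3/4]$, and $|b|+|\partial_pb|\le C\Delta$. For small $c_0$, every $D_\theta$ is therefore a decreasing demand function, and it lies in $[1/8,7/8]$ wherever $b\neq0$. For the parameter values just described,
\begin{equation}\label{eq:common}
w\le C\Delta^2\min\{u^2,\eta^2\},\qquad\tfrac12(p-p^*)^2\le\ell\le C(p-p^*)^2,
\end{equation}
with $C$ independent of $c_0$. Finally, $b(\bx,1/2+\eta/2)\ge\Delta\eta$ on the central part of each cell.

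\subsection{Three Lemmas}

Call a policy \emph{frugal} if $\sum_tu_t^2\le20P$ surely, where $u_t=p_t-1/2$. By \eqref{eq:common}, a frugal policy has information budget
\begin{equation}\label{eq:W}
W=CP\Delta^2 .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\Gamma_1$ be a prior on instances of one family with $p^*\equiv1/2$. Let $\Gamma_2$ be a prior on instances of that family with $|p^*-1/2|=\Delta$ on a set of volume at least a constant $v_0>0$. Suppose that $\|\PP_{\Gamma_1}-\PP_{\Gamma_2}\|_{\mathrm{TV}}\le1/4$ for all frugal policies. Then \textup{(iii)} holds for the supports of the two priors, provided $P\le cR$. Here $c$ depends on $v_0$ and $c_0$.
\end{lemma}

\begin{proof}
Take a policy with regret at most $P$ on the support of $\Gamma_1$, and let $E=\{\sum_tu_t^2\le20P\}$. By \eqref{eq:common} and Markov's inequality, $\PP_{\Gamma_1}(E)\ge0.9$.

Modify the policy to post $1/2$ forever as soon as its next price would violate $E$. The modified policy is frugal. On every instance, the probability that it never switches equals the original probability of $E$. Hence $\PP_{\Gamma_2}(E)\ge0.65$.

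For large $T$, at least $v_0T/2$ customers have $|p^*-1/2|=\Delta$ with probability at least $0.9$. On the intersection of this event with $E$, the original policy satisfies
\[
\sum_t\ell(\bx_t,p_t)\ge\frac14\sum_t\big(p^*(\bx_t)-\tfrac12\big)^2-\frac12\sum_tu_t^2\ge\frac{v_0T\Delta^2}8-10P\ge cR .
\]
The intersection has probability at least $1/2$.
\end{proof}

\begin{lemma}\label{lem:learn}
Let $\Theta$ be a set of parameters of one family whose coordinates lie in a fixed finite set. Put $H_\Theta=\log(2|\Theta|)$. Some policy has regret at most $C\sqrt{TH_\Theta}$ on $\{D_\theta:\theta\in\Theta\}$, where $C$ also depends on the finite set.
\end{lemma}

\begin{proof}
Post $1/2+\eta/2$ for $n=\min\{T,\lceil\sqrt{TH_\Theta}/\eta^2\rceil\}$ periods. This costs at most $Cn\eta^2\le C\sqrt{TH_\Theta}$. If $n<T$, let $\hat\theta$ be the least squares estimator over $\Theta$, and post $p^*_{\hat\theta}$ thereafter.

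For responses in $[0,1]$, least squares over a finite class containing the regression function has mean squared prediction error at most $CH_\Theta/n$. This standard bound follows from Bernstein's inequality and a union bound. Hence
\[
\Delta^2\eta^2\,\EE|\hat\theta-\theta|^2/M\le CH_\Theta/n .
\]
The rules $p^*_{\hat\theta}$ and $p^*_\theta$ differ by at most $2\Delta$, and only on cells where $\hat\theta_i\ne\theta_i$. On those cells $|\hat\theta_i-\theta_i|\ge c$. So $\EE\cL(p^*_{\hat\theta})\le CH_\Theta/(n\eta^2)$, and the remaining periods cost at most $C\sqrt{TH_\Theta}$.
\end{proof}

\begin{lemma}\label{lem:test}
In Family I, let $\Gamma$ be uniform on $\{-1,1\}^M$, and let $\bar\theta_t$ be the posterior mean after $t$ periods. Every policy satisfies
\begin{equation}\label{eq:chang}
\EE_\Gamma|\bar\theta_t|^2\le2\,\EE_\Gamma\sum_{t'\le T}w(\bx_{t'},p_{t'}).
\end{equation}
If the policy has information budget $W$, then $\KL(\PP_\Gamma\,\|\,\PP_0)\le2TW\|w\|_\infty/M$.
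\end{lemma}

\begin{proof}
The first claim follows the entropic proof of Chang's inequality \citep{imr2014}. Divergence from a product measure is superadditive over coordinates. By Pinsker's inequality in each coordinate, the posterior has divergence at least $|\bar\theta_t|^2/2$ from $\Gamma$. The mean of this divergence is the mutual information between $\theta$ and the data, which is at most the prior mean of $\KL(\PP_\theta\,\|\,\PP_0)$. In each period the Bernoulli divergence is at most the corresponding $\chi^2$ divergence, and this is at most $w$. The chain rule gives \eqref{eq:chang}.

Under $\PP_\Gamma$, the conditional mean of $y_t$ is $D_0+\bar\theta_{t-1,i(\bx_t)}\,b$. The cell $i(\bx_t)$ is uniform and independent of the past. By the chain rule again,
\[
\KL(\PP_\Gamma\,\|\,\PP_0)\le\sum_t\EE_\Gamma\big[w(\bx_t,p_t)\,\bar\theta_{t-1,i(\bx_t)}^{\,2}\big]\le\frac{\|w\|_\infty}M\sum_t\EE_\Gamma|\bar\theta_{t-1}|^2 .
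\]
Now apply \eqref{eq:chang}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lowreg}}

Use Family I with $\cM_1=\{D_0\}$, and let $c_3$ be a small constant.

\medskip
\noindent\underline{\textsc{Case I:}} $PR\le c_3T$.
Take $J=1$, and let $\cM_2$ be the single instance with $\theta=1$. Its optimal rule has zero regret. For a frugal policy, the divergence between the two laws is at most $W\le Cc_3$ by \eqref{eq:W}. Pinsker's inequality and Lemma~\ref{lem:reduce} give (iii).

\medskip
\noindent\underline{\textsc{Case II:}} $PR>c_3T$.
If $c\le c_3/2$, the hypothesis $P\le c\Psi(R)$ now implies $P\le2cT^{-1}(T/R)^{2+\nu/2}$. Take $J=\lceil\Delta^{-1/s}\rceil$ and the prior $\Gamma$ of Lemma~\ref{lem:test}. By \eqref{eq:common} and \eqref{eq:W}, every frugal policy satisfies
\[
\KL(\PP_\Gamma\,\|\,\PP_0)\le\frac{CTP\Delta^4\eta^2}M\le CTP\Big(\frac RT\Big)^{2+\nu/2}\le Cc .
\]
For small $c$, the total variation distance is at most $1/8$.

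Replace $\Gamma$ by the prior $\Gamma'$ of Theorem~\ref{thm:poly}(b), and let $\cM_2$ be its support. The distance from $\PP_0$ remains below $1/4$, so Lemma~\ref{lem:reduce} gives (iii) with $v_0=2^{-d}$. Moreover,
\begin{equation}\label{eq:size}
\log(2|\cM_2|)\le C(1+W)\Lambda\le C\Lambda PR/T .
\end{equation}
Lemma~\ref{lem:learn} then gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:lowqg}}

If $PR\le c_3T$, Case I above applies. Otherwise use Family II with $J=\lceil\Delta^{-1/s}\rceil$.

\medskip
\noindent\textit{Step 1. Each cell carries little information.}
By Chernoff's bound, with probability $1-o(1)$ no cell receives more than $\bar n=2T/M+C\Lambda$ customers. We may therefore modify any policy to post $1/2$ in a cell after $\bar n$ arrivals there. This changes its law by $o(1)$ in total variation, uniformly over policies and parameters.

The modified policy gathers information at most
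\[
W_0=C\bar n\Delta^4\le C\big(T\Delta^{4+d/s}+\Lambda\Delta^4\big)
\]
in each cell. Since $\gamma<\gnp$, there is $\epsilon_0>0$ with $W_0\le T^{-\epsilon_0}$ for large $T$. Since $M$ is at most polynomial in $T$, we can fix an integer $k\ge1$ with $MT^{-\epsilon_0k/2}\to0$.

\medskip
\noindent\textit{Step 2. Matching moments.}
Fix distinct points $\vartheta_0,\dots,\vartheta_k$ in $[0,1/8]$. Lagrange interpolation gives numbers $\beta_j$ such that $q(1)=\sum_j\beta_jq(\vartheta_j)$ for all polynomials $q$ of degree at most $k$. Write $\beta_j^+$ and $\beta_j^-$ for their positive and negative parts, and put $S_0=\sum_j\beta_j^+$. The measures
\[
\sigma_1=\frac1{S_0}\sum_j\beta_j^+\delta_{\vartheta_j},\qquad
\sigma_2=\frac1{S_0}\Big(\delta_1+\sum_j\beta_j^-\delta_{\vartheta_j}\Big)
\]
are probability measures with the same moments up to order $k$.

Pass from $\sigma_1^{\otimes M}$ to $\sigma_2^{\otimes M}$ one cell at a time. At cell $i$, condition on the other coordinates and absorb them into the reference demand. Apply Theorem~\ref{thm:poly}(a) to the single parameter $\theta_i$, with budget $W_0$ and $z=W_0^{-1/2}\ge2$. The probability of any event is then within $2W_0^{k/2}$ of a polynomial in $\theta_i$ of degree at most $k$. Changing the law of $\theta_i$ from $\sigma_1$ to $\sigma_2$ thus changes that probability by at most $4W_0^{k/2}$. Summing over the cells shows that the two product priors give laws at total variation distance $o(1)$, uniformly over all policies.

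\medskip
\noindent\textit{Step 3. Making the alternative small.}
Let $\Gamma_1=\sigma_1^{\otimes M}$, and let $\cM_1$ be its support. The price $1/2$ is optimal throughout $\cM_1$, which is (i).

Condition $\sigma_2^{\otimes M}$ on having at least $M/(2S_0)$ coordinates equal to one. This event has probability $1-o(1)$, because $M\to\infty$. Apply Theorem~\ref{thm:poly}(b) to the conditioned prior, with the budget \eqref{eq:W}. Call the result $\Gamma_2$ and its support $\cM_2$.

For frugal policies, $\|\PP_{\Gamma_1}-\PP_{\Gamma_2}\|_{\mathrm{TV}}\le1/64+o(1)$. Lemma~\ref{lem:reduce} with $v_0=2^{-d-1}/S_0$ gives (iii). The size bound \eqref{eq:size} holds as before, and Lemma~\ref{lem:learn} gives (ii). \qed

\subsection{Proof of the Lower Bound in Proposition \ref{prop:np}}

Use Family I with $R=T^{\gnp}$, $J=\lceil\Delta^{-1/s}\rceil$ and the prior $\Gamma$ of Lemma~\ref{lem:test}. Suppose that a policy has Bayes regret at most $T\Delta^2$; otherwise there is nothing to prove. By \eqref{eq:common}, $\EE_\Gamma\sum_tu_t^2\le6T\Delta^2$. Then \eqref{eq:chang} gives
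\[
\EE_\Gamma|\bar\theta_t|^2\le CT\Delta^4\le Cc_0^{4+d/s}M\le M/2
\]
for small $c_0$. Given the past and a context in the central part of cell $i$, any price has posterior expected loss at least $\Delta^2(1-\bar\theta_{t-1,i}^{\,2})/2$. So the Bayes regret is at least $2^{-d-2}T\Delta^2\ge cT^{\gnp}$. \qed

\end{document}
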